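# Level-independent ranks for the iterates of the parameter-dependent multigrid method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank multigrid methods for parameter-dependent diffusion problems are built from operators of small tensor rank. Multiplying these ranks gives a bound for one V-cycle that is exponential in the number of levels. We prove that, at a given accuracy $\varepsilon$, the ranks of the cycle and of all its iterates are bounded independently of the numbers of levels and cycles. We consider linear finite elements on uniformly refined meshes in $\mathbb R^m$, Galerkin coarse matrices and a fixed number of stable diagonal smoothing steps. Around any bounded, measurable, uniformly positive definite coefficient, the V-cycle is holomorphic and convergent on a complex neighbourhood whose size is independent of the number of levels. For $d$ affine parameters this gives CP rank at most $\binom{n+d}{d}$ with $n=\mathcal O(\log(1/\varepsilon))$, and a V-cycle that keeps this rank by truncating after every operation. If each of the $N_0$ vertex patches of the coarsest mesh meets at most $q$ parameters, the spatial rank is $\mathcal O(N_0\log^{m+q+1}(1/\varepsilon))$. For Jacobi smoothing and disjoint inclusions of fixed shapes, each resolved by a bounded number of coarsest elements, both bounds hold on the unbounded parameter range $[0,\infty)^d$. An abstract example shows that spectral equivalence alone does not imply such bounds.

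## 1 Introduction

Discretizing a diffusion equation whose coefficient depends on parameters $p=(p^{(1)},\dots,p^{(d)})$ gives a family of linear systems
$$A(p)\,u(p)=f .$$
Low-rank tensor formats store all solutions at once, and multigrid methods can be executed within these formats [10, 14, 22]. Grasedyck, Klever, Löbbert and Werthmann [13] give low-rank representations of the operator, of the grid transfers and, by exponential sums, of the Jacobi smoother. They assume that the solution has a low-rank approximation, and their experiments use a bounded parameter range.

The cost of such a method depends on the ranks of its iterates, which the rank of the solution does not control. For instance, let the parameters be the conductivities of some inclusions, let $u_*$ be constant on each inclusion, and put $f=A(0)u_*$. The solution is $u_*$ for all $p$ and has rank one. The iterates started from zero are $(\mathrm{Id}-M(p)^k)u_*$, where $M(p)$ is the iteration matrix. The ranks of the components do not help either, since their product grows exponentially in the number of levels. We therefore ask:

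*At a given accuracy, are the ranks of the V-cycle and of its iterates bounded independently of the number of levels and of the number of cycles?*

For the solution, rank bounds follow from holomorphic dependence on $p$, which needs only the Lax–Milgram lemma [1, 5, 7, 18]. Unbounded parameter ranges are treated in [6]. For iterates, rank bounds exist for recompressed Richardson-type iterations [2, 3], and the convergence of a multigrid method with truncation is studied in [10]. We know of no level-independent rank bound for the V-cycle.

The difficulty is that a V-cycle is a block Gauss–Seidel step on all levels together [15]. It involves the triangular part of a matrix, and taking triangular parts is an unbounded operation. The general theory therefore loses a logarithm of the number of levels [16, 21]. The usual remedy, a strengthened Cauchy–Schwarz inequality, uses some smoothness of the coefficient [4, 23], as does the multigrid theory for complex coefficients in [12]. We use a classical martingale paraproduct estimate instead. Estimates of this kind also underlie the analytic dependence of the square root of an elliptic operator on its coefficients [11], a theory that fails for abstract forms [19].

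Section 2 introduces two model problems. The first has a bounded range and arbitrary overlapping affine parameters. The second has an unbounded range and disjoint inclusions resolved by the coarsest mesh. In Section 3 we prove for both that the V-cycle is holomorphic and convergent on a level-independent complex domain. With sufficiently damped Richardson smoothing, this domain contains any given set of uniformly bounded and uniformly coercive coefficients. In Section 4 we derive the rank bounds, which answer the question affirmatively for both problems, and we give a truncated V-cycle of fixed rank. Section 5 contains the abstract counterexample.

## 2 Model problems

Let $\Omega\subset\mathbb R^m$ be a bounded Lipschitz polytope. Let $\mathcal T_0,\dots,\mathcal T_L$ be conforming simplicial meshes obtained by uniform refinement, uniformly shape regular and quasi-uniform with sizes $h_\ell=2^{-\ell}h_0$. Let $V_\ell\subset H_0^1(\Omega)$ be the complex linear finite element spaces. We write $\|\cdot\|_U$ for the norm of $L^2(U)$ and put $\|v\|=\|\nabla v\|_\Omega$. Norms of functionals and operators are induced by $\|\cdot\|$.

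For a scalar or matrix-valued coefficient $\sigma\in L^\infty$, let
$$a_\sigma(u,v)=\int_\Omega\sigma\nabla u\cdot\overline{\nabla v},$$
and let $A_\sigma$ be the corresponding operator from $V_L$ to its antidual.

On level $\ell\ge1$, let $\phi_i$ be the hat functions multiplied by $h_\ell^{1-m/2}$. Then $v=\sum v_i\phi_i$ satisfies $\sum|v_i|^2\simeq h_\ell^{-2}\|v\|_\Omega^2$. Fix a function $\varphi$ that is holomorphic in the right half-plane and positive on $(0,\infty)$, and put
$$b_{\sigma,\ell}(v,w)=\sum_i\frac{v_i\overline{w_i}}{\varphi(D_i)},\qquad D_i=a_\sigma(\phi_i,\phi_i).$$
The choices $\varphi(x)=\omega$, $\varphi(x)=\omega/x$ and $\varphi(x)=\omega\sum_j\alpha_je^{-\beta_jx}$ give the Richardson method, the Jacobi method and the approximate Jacobi method of [13]. On the coarsest level we put $b_{\sigma,0}=a_\sigma$.

For real symmetric $\sigma$, the smoother is called *stable* if, for a fixed $\theta<2$,
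$$a_\sigma(v,v)\le\theta\, b_{\sigma,\ell}(v,v)\qquad\text{for all }v\in V_\ell,\ \ell\ge1 .$$
Every simplex has $m+1$ vertices, so the Jacobi method is stable for $\omega<2/(m+1)$.

**Definition 2.1 (Problem I).** Let
$$\sigma(x,p)=\psi_0(x)+\sum_{\nu=1}^dp^{(\nu)}\psi_\nu(x),\qquad p\in[0,1]^d,$$
with measurable, real symmetric $\psi_\nu$. Assume that $\kappa^{-1}\le\sigma(x,p)\le\kappa$, that $\sum_{\nu\ge1}|\psi_\nu(x)|\le\kappa$, and that the smoother is stable for all $p$. We put $z_\nu=p^{(\nu)}$.

The supports may overlap, as in a Karhunen–Loève expansion, and no mesh needs to resolve them. The five-point scheme of [13] is included, with linear interpolation as prolongation. To see this, cut the finest squares into triangles. On each triangle, let $\sigma$ be the diagonal matrix of the stencil weights of its two legs.

**Definition 2.2 (Problem II).** Let
$$\sigma(x,p)=1+\sum_{\nu=1}^dp^{(\nu)}\mathbf 1_{\Omega_\nu}(x),\qquad p\in[0,\infty)^d .$$
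Each $\Omega_\nu$ is a union of simplices of $\mathcal T_0$, has diameter at most $C_0h_0$, and is similar to a member of a fixed finite list of connected Lipschitz polytopes. The closures $\overline{\Omega_\nu}$ are pairwise disjoint and contained in $\Omega$. The smoother is the Jacobi method with $\omega<2/(m+1)$. We put $z_\nu=1/(1+p^{(\nu)})\in(0,1]$.

The disjointness says that the diagonals of the stiffness matrices of different inclusions have disjoint supports, which is the condition used in [13].

Constants $c,C,\delta>0$ and $\rho<1$ may depend on $\Omega$, the mesh regularity, the smoother, the numbers of smoothing steps, $\kappa$, $C_0$ and the list of shapes. They never depend on $L$, $h_0$, $d$, $p$ or the number of cycles.

## 3 Parameter-dependent multigrid method

A *step* on level $\ell$ replaces $u\in V_L$ by $u+x$, where $x\in V_\ell$ solves
$$b_{\sigma,\ell}(x,y)=f(y)-a_\sigma(u,y)\qquad\text{for all }y\in V_\ell .$$
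The V-cycle performs $\nu_1$ steps on each of the levels $L,\dots,1$, one step on level $0$, and $\nu_2$ steps on each of the levels $1,\dots,L$. We assume $\nu_1+\nu_2\ge1$. This is Procedure 1 of [13] with Galerkin coarse matrices. Its iteration matrix is denoted by $M$.

**Definition 3.1 (Sweep and iterate).** A *sweep* is a subsequence of the steps of one V-cycle. It acts as $u\mapsto Eu+Bf$, with $E=\mathrm{Id}-BA_\sigma$. An *iterate* is the approximation after any number of steps, possibly in the middle of a cycle.

Consider a sweep whose $s$th step is on level $\ell(s)$. Put $X=\prod_sV_{\ell(s)}$ and $\Sigma x=\sum_sx_s$. As observed in [15], the corrections $x=(x_s)\in X$ solve the single triangular system
$$g_\sigma(x,y):=\sum_sb_{\sigma,\ell(s)}(x_s,y_s)+\sum_{t<s}a_\sigma(x_t,y_s)=(f-A_\sigma u)(\Sigma y)\qquad(y\in X).\tag{1}$$
For a union $U$ of simplices of $\mathcal T_0$, define
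$$|x|_U^2=\sum_{\ell(s)\ge1}h_{\ell(s)}^{-2}\|x_s\|_U^2+\sum_{\ell(s)=0}\|\nabla x_s\|_U^2,\qquad |x|=|x|_\Omega .$$
If $\mathcal G_\sigma$ represents $g_\sigma$ in the Hilbert space $X$, then $B=\Sigma\mathcal G_\sigma^{-1}\Sigma^*$. For real symmetric $\sigma$, expanding $a_\sigma(\Sigma x,\Sigma x)$ gives
$$2\operatorname{Re}g_\sigma(x,x)=\sum_s(2b_{\sigma,\ell(s)}-a_\sigma)(x_s,x_s)+a_\sigma(\Sigma x,\Sigma x).\tag{2}$$

### 3.1 Interaction of the levels

We first bound the triangular part of (1) by the maximum norm of the coefficient.

**Lemma 3.2.** *Let $U$ be a union of simplices of $\mathcal T_0$, and let the complex matrix-valued function $\tau\in L^\infty$ vanish outside $U$. For every sweep,*
$$\|\nabla\Sigma x\|_U\le C|x|_U,\qquad\Big|\sum_{t<s}a_\tau(x_t,y_s)\Big|\le C\|\tau\|_\infty|x|_U|y|_U .$$

*Proof.* Inserting zeros, we may consider the full cycle. Split its steps into $\nu_1+\nu_2+1$ groups: the coarse step, the $i$th presmoothing steps of all levels, and the $i$th postsmoothing steps of all levels. Each group contains a level at most once. For two groups, the relation $t<s$ holds always, holds never, or is one of $<,\le,>,\ge$ between the levels.

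Terms with equal levels are bounded by the inverse inequality, and the case "always" follows from the first claim. By symmetry it remains to prove, for sequences $v_\ell,w_\ell\in V_\ell$,
$$\Big\|\sum_\ell\nabla v_\ell\Big\|_U\le C|v|_U,\qquad\Big\|\sum_{\ell<\ell'}\nabla v_\ell\otimes\overline{\nabla w_{\ell'}}\Big\|_{L^1(U)}\le C|v|_U|w|_U.\tag{3}$$

Let $\mathbb E_i$ denote averaging over the simplices of $\mathcal T_i$ in $U$. Put $\Delta_0=\mathbb E_0$ and $\Delta_i=\mathbb E_i-\mathbb E_{i-1}$. Since $\nabla v_\ell$ is piecewise constant, $\nabla v_\ell=\sum_{i\le\ell}\Delta_i\nabla v_\ell$. For $\ell\ge1$ and $i\le\ell$, the divergence theorem and the discrete trace inequality give
$$\|\Delta_i\nabla v_\ell\|_U^2\le\|\mathbb E_i\nabla v_\ell\|_U^2\le\sum_{T\in\mathcal T_i,\,T\subset U}\frac{|\partial T|}{|T|}\|v_\ell\|_{\partial T}^2\le C\,2^{i-\ell}h_\ell^{-2}\|v_\ell\|_U^2 .$$
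For shifts $\alpha,\beta\ge0$, put $F_i^\alpha=\Delta_i\nabla v_{i+\alpha}$ and $G_j^\beta=\Delta_j\overline{\nabla w_{j+\beta}}$, with the value zero beyond level $L$. For fixed shifts these are martingale differences, and
$$\sum_i\|F_i^\alpha\|_U^2\le C2^{-\alpha}|v|_U^2,\qquad\sum_j\|G_j^\beta\|_U^2\le C2^{-\beta}|w|_U^2.\tag{4}$$
Orthogonality in $i$ and the triangle inequality in $\alpha$ prove the first part of (3).

The second sum in (3) equals
$$\sum_{\alpha,\beta}\ \sum_{j-i>\alpha-\beta}F_i^\alpha\otimes G_j^\beta .$$
Fix $\alpha$ and $\beta$, and omit them from $F$ and $G$. The inner sum differs from $\sum_{i<j}F_i\otimes G_j$ by $|\alpha-\beta|$ diagonals. By (4) and the Cauchy–Schwarz inequality, each diagonal has $L^1$ norm at most $C2^{-(\alpha+\beta)/2}|v|_U|w|_U$.

The terms $(\sum_{i<j}F_i)\otimes G_j$, $j\ge1$, are again martingale differences. Davis' inequality [8] bounds the $L^1$ norm of a martingale by a constant times that of its square function. Together with Doob's maximal inequality in $L^2$, it yields
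$$\Big\|\sum_{i<j}F_i\otimes G_j\Big\|_{L^1(U)}\le C\Big\|\max_j\Big|\sum_{i<j}F_i\Big|\Big\|_U\Big(\sum_j\|G_j\|_U^2\Big)^{1/2}\le C2^{-(\alpha+\beta)/2}|v|_U|w|_U .$$
Since $\sum_{\alpha,\beta}(1+|\alpha-\beta|)2^{-(\alpha+\beta)/2}<\infty$, (3) follows. ∎

### 3.2 Convergence for real coefficients

We use the classical multilevel approximation estimate [20]
$$\sum_{\ell\ge0}h_\ell^{-2}\inf_{v\in V_\ell}\|e-v\|_U^2\le C\|\nabla e\|_U^2\qquad(e\in H^1_0(\Omega)).\tag{5}$$
It holds for $U=\Omega$ and, in Problem II, for $U=\Omega_\nu$. Its constant depends only on the mesh regularity and on the shape of $U$. The following way of adapting a decomposition to jumps goes back to [9].

**Lemma 3.3.** *For the full cycle, every $e\in V_L$ can be written as $e=\Sigma y$ with $|y|_U\le C\|\nabla e\|_U$. This holds for $U=\Omega$ and, in Problem II, simultaneously for all $U=\Omega_\nu$.*

*Proof.* For each interior node of $\mathcal T_\ell$, choose a simplex of $\mathcal T_\ell$ containing it. Choose it inside $\overline{\Omega_\nu}$ if the node lies in $\overline{\Omega_\nu}$. Let $J_\ell e\in V_\ell$ take at this node the value of the best affine $L^2$ approximation of $e$ on the chosen simplex.

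For each set $U$ in question, $(J_\ell e)|_U$ depends only on $e|_U$ and defines a uniformly $L^2(U)$-bounded projection onto $V_\ell|_U$. Assign $J_0e$ to the coarse step, and $(J_\ell-J_{\ell-1})e$ to one step of level $\ell$. The components with $\ell\ge1$ are bounded by (5). Their sum is $e-J_0e$, so Lemma 3.2 bounds $\|\nabla J_0e\|_U$ as well. ∎

**Lemma 3.4.** *Let $\sigma$ be real symmetric with $\kappa^{-1}\le\sigma\le\kappa$ and a stable smoother, or let $\sigma$ be as in Problem II. Then $\operatorname{Re}g_\sigma(x,x)\ge c|x|^2$ for every sweep. Moreover, $M$ has norm at most $\rho_0<1$ in the energy norm of $a_\sigma$.*

*Proof.* In the first case put $|x|_*=|x|$. In the second case put $|x|_*^2=|x|^2+\sum_\nu p^{(\nu)}|x|_{\Omega_\nu}^2$. The Jacobi form is linear in $\sigma$ and satisfies $b_{\mathbf 1_U,\ell}(v,v)\simeq h_\ell^{-2}\|v\|_U^2$ for $\ell\ge1$. In both cases, stability and Lemma 3.2 therefore give
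$$\sum_s(2b_{\sigma,\ell(s)}-a_\sigma)(x_s,x_s)\ge c|x|_*^2,\qquad|g_\sigma(x,y)|\le C|x|_*|y|_* .$$
With (2), this proves the coercivity.

Let $e$ be the error before a cycle and let $x$ contain the corrections. Step $s$ lowers the squared energy norm of the error by $(2b_{\sigma,\ell(s)}-a_\sigma)(x_s,x_s)$. Hence
$$a_\sigma(Me,Me)\le a_\sigma(e,e)-c|x|_*^2 .$$
Testing (1) with $y$ from Lemma 3.3 gives
$$a_\sigma(e,e)=g_\sigma(x,y)\le C|x|_*\,a_\sigma(e,e)^{1/2}.$$
Thus $|x|_*^2\ge c\,a_\sigma(e,e)$, and the contraction follows. ∎

### 3.3 Convergence for complex coefficients

**Definition 3.5 (Uniform holomorphy).** The V-cycle is *uniformly holomorphic* on a set of coefficients or parameters if $E$ and $B$ are holomorphic there for every sweep, and
$$\|E\|+\|B\|\le C,\qquad\|M^k\|\le C\rho^k\quad\text{for all }k\ge0 .$$

**Theorem 3.6.** *Let $\sigma_0$ be measurable and real symmetric with $\kappa^{-1}\le\sigma_0\le\kappa$, and let the smoother be stable for $\sigma_0$. Then the V-cycle is uniformly holomorphic on the set of complex matrix-valued $\sigma$ with $\|\sigma-\sigma_0\|_\infty<\delta$.*

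*Proof.* For $\sigma_0$, the numbers $D_i$ lie in a fixed compact subinterval of $(0,\infty)$. Near this interval, $1/\varphi$ is holomorphic and Lipschitz continuous. Lemma 3.2 with $\tau=\sigma-\sigma_0$ thus gives
$$\|\mathcal G_\sigma-\mathcal G_{\sigma_0}\|\le C\|\sigma-\sigma_0\|_\infty .$$
By Lemma 3.4, $\|\mathcal G_{\sigma_0}^{-1}\|\le C$. For small $\delta$, the inverse $\mathcal G_\sigma^{-1}$ is therefore holomorphic, bounded and Lipschitz continuous. The same holds for $B=\Sigma\mathcal G_\sigma^{-1}\Sigma^*$ and for $E$. In the energy norm of $\sigma_0$, the matrix $M(\sigma)$ has norm at most $\rho_0+C\delta$, which is below $1$ for small $\delta$. ∎

For Richardson smoothing, the domain can be made as large as the one that the Lax–Milgram lemma provides for the solution.

**Theorem 3.7.** *For every $\kappa$ there is $\omega_0>0$ with the following property. For each fixed $\omega\in(0,\omega_0]$, the V-cycle with $\varphi\equiv\omega$ is uniformly holomorphic on the set of measurable complex matrix-valued $\sigma$ with*
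$$\operatorname{Re}(\sigma\xi\cdot\bar\xi)\ge\kappa^{-1}|\xi|^2\quad(\xi\in\mathbb C^m),\qquad\|\sigma\|_\infty\le\kappa .$$

*Proof.* For a sweep without the coarse step, use the Euclidean norm of the coefficient vectors on $X$. Then Lemma 3.2 gives $\mathcal G_\sigma=\omega^{-1}\mathrm{Id}+\mathcal O(1)$, and for small $\omega$,
$$B=\omega\Sigma\Sigma^*+\mathcal O(\omega^2).$$
The coarse step is bounded and holomorphic by the Lax–Milgram lemma. Its error operator $Q$ satisfies $Qv-v\in V_0$ and $a_\sigma(Qv,V_0)=0$. So all sweeps are bounded and holomorphic.

Write $M=E_2QE_1$, where $E_1$ and $E_2$ belong to the pre- and postsmoothing halves. Let $X$ and $\Sigma$ now refer to all smoothing steps. Then
$$E_1E_2=\mathrm{Id}-\omega\Sigma\Sigma^*A_\sigma+\mathcal O(\omega^2).$$
Define the seminorm
$$N(v)=\min\{|y|:\ y\in X,\ \Sigma y-v\in V_0\}.$$
By Lemmas 3.2 and 3.3, $N(v)\simeq\operatorname{dist}(v,V_0)$. For $v=Qv$, coercivity gives $\|v\|\le\kappa^2\operatorname{dist}(v,V_0)$, so $N(v)\simeq\|v\|$ on the range of $Q$.

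Take such a $v$ and its minimizer $y$, and put $r=\Sigma^*A_\sigma v$. Then $\langle r,y\rangle=a_\sigma(v,\Sigma y)=a_\sigma(v,v)$, and
$$N(v-\omega\Sigma r)^2\le|y-\omega r|^2\le(1-c\omega+C\omega^2)N(v)^2 .$$
Since $N\circ Q=N$, we obtain $N(QE_1E_2v)\le(1-c\omega)N(v)$ for small $\omega$. The claim follows from $M^k=E_2(QE_1E_2)^{k-1}QE_1$. ∎

### 3.4 Unbounded parameter range

Put
$$\mathcal O_\delta=\{z\in\mathbb C^d:\ \operatorname{dist}(z_\nu,[0,1])<\delta\text{ for all }\nu\}.$$
For Problem I, Theorem 3.6 gives uniform holomorphy on $\mathcal O_{\delta/\kappa}$. In Problem II, the value $z_\nu=0$ corresponds to infinite conductivity. We show that the cycle is not singular there.

**Theorem 3.8.** *For Problem II, the V-cycle extends, as a function of $z$, to be uniformly holomorphic on some $\mathcal O_\delta$.*

*Proof.* *Step 1: splitting.* Fix a sweep and write $X=X^0\oplus X^1\oplus\dots\oplus X^d$ as follows.

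- In a smoothing step, $X^\nu$ is spanned by the hat functions with nodes in $\overline{\Omega_\nu}$, and $X^0$ by the remaining ones.
- In the coarse step, $X^\nu$ consists of the combinations of hat functions with nodes in $\overline{\Omega_\nu}$ that have mean zero on $\Omega_\nu$. The space $X^0$ consists of the functions that are constant on every inclusion.

The inverse inequality and Poincaré's inequality on $\Omega_\nu$ give $|x^\nu|\simeq|x^\nu|_{\Omega_\nu}=|x|_{\Omega_\nu}$ for $\nu\ge1$. Each simplex meets the supports of at most $m+1$ of these components. Hence $|x|^2\simeq\sum_{\nu\ge0}|x^\nu|^2$, and we pass to the equivalent norm that makes the splitting orthogonal.

The form $g_{\mathbf 1_{\Omega_\nu}}(x,y)$ depends only on $x^\nu$ and $y^\nu$. On $X^\nu$ it is uniformly bounded by Lemma 3.2, and uniformly coercive by (2) and stability. Let $\mathcal N$ be the block-diagonal operator with these blocks and with the identity on $X^0$. Then $\|\mathcal N\|+\|\mathcal N^{-1}\|\le C$.

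*Step 2: scaling.* Let $Z$ multiply $X^\nu$ by $z_\nu$ and $X^0$ by $1$. We index $\mathcal G$ by the parameter. Linearity in $\sigma$ gives
$$\mathcal G_p=\mathcal G_0+(Z^{-1}-\mathrm{Id})\mathcal N,\qquad\Sigma^*A(p)=\Sigma^*A(0)+(Z^{-1}-\mathrm{Id})\mathcal H,$$
where $\langle\mathcal Hu,y\rangle=\sum_\nu\int_{\Omega_\nu}\nabla u\cdot\overline{\nabla\Sigma y}$. By Lemma 3.2, $\|\mathcal H\|\le C$. The operator
$$\mathcal K(z)=Z\mathcal G_p=Z\mathcal G_0+(\mathrm{Id}-Z)\mathcal N$$
is affine in $z$, with Lipschitz constant $C$ in the maximum norm. For $z\in(0,1]^d$,
$$\mathcal K(z)^{-1}=\mathcal G_p^{-1}Z^{-1}=\mathcal N^{-1}-\mathcal G_p^{-1}(\mathcal G_0-\mathcal N)\mathcal N^{-1}.$$
This is uniformly bounded by Lemma 3.4. A Neumann series extends the bound to some $\mathcal O_\delta$ with $\delta<1$. On this set,
$$B=\Sigma\mathcal K^{-1}Z\Sigma^*,\qquad E=\mathrm{Id}-\Sigma\mathcal K^{-1}\big(Z\Sigma^*A(0)+(\mathrm{Id}-Z)\mathcal H\big)$$
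are holomorphic, bounded and Lipschitz continuous. In particular, $\|M\|\le C_1$ with $C_1\ge1$.

*Step 3: powers.* Fix $z'\in[0,1]^d$, and for $|t|<\delta$ put
$$\Phi(t)=t\,M\big(z'+t(\mathbf 1-z')\big)^k .$$
Then $\|\Phi\|\le C_1^k$. For real $t\in(0,\delta)$, the coefficient lies between $1$ and $1/t$. Lemma 3.4 then gives $\|\Phi(t)\|\le t^{1/2}\rho_0^k\le\rho_0^k$.

In the disc slit along $[0,\delta)$, the harmonic measure of the outer circle tends to zero as $t\to0$. By the two-constants theorem, there are $r\in(0,\delta)$ and $\rho_1<1$, independent of $k$ and $z'$, such that $\|\Phi(t)\|\le\rho_1^k$ for $|t|=r$. The maximum principle for $\Phi(t)/t$ yields $\|M(z')^k\|\le\rho_1^k/r$.

The norm $v\mapsto\sup_k\rho_1^{-k}\|M(z')^kv\|$ is thus uniformly equivalent to $\|\cdot\|$. In this norm, $M(z')$ has norm at most $\rho_1$. By Lipschitz continuity, $M(z)$ has norm at most $(1+\rho_1)/2$ whenever $\|z-z'\|_\infty$ is below a fixed number. Decreasing $\delta$ completes the proof. ∎

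## 4 Representation of the iterates

We now treat Problems I and II together. Let $f$ and the starting vector $u^0$ be independent of $p$, with $\|f\|+\|u^0\|\le1$. After $k$ complete cycles,
$$u^k=M^ku^0+\sum_{j<k}M^jBf,$$
where $B$ belongs to the full cycle. Any other iterate arises from some $u^k$ by one sweep. By Theorems 3.6 and 3.8, all iterates are holomorphic and bounded by $C$ on a common $\mathcal O_\delta$. For real parameters, every iterate after at least $k$ cycles is within $C\rho^k$ of the discrete solution $u(p)$.

### 4.1 CP rank

Let $\chi$ map the unit disc conformally onto the $\delta$-neighbourhood of $[0,1]$, with $\chi(0)=1/2$ and $\chi'(0)>0$. Then $\chi^{-1}([0,1])=[-\vartheta,\vartheta]$ for some $\vartheta<1$. Put $\zeta_\nu=\chi^{-1}(z_\nu)$, and let $T_nF$ be the Taylor polynomial of $F$ in $\zeta$ of total degree $n$.

**Lemma 4.1.** *If $F$ is holomorphic on $\mathcal O_\delta$ with values in a normed space of finite dimension, then*
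$$\sup_{z\in[0,1]^d}\|F-T_nF\|\le\frac{\vartheta^{n+1}}{1-\vartheta}\sup_{\mathcal O_\delta}\|F\| .$$

*Proof.* Apply Cauchy's estimates to $t\mapsto F(\chi(t\zeta_1/\vartheta),\dots,\chi(t\zeta_d/\vartheta))$ on the unit disc, and evaluate at $t=\vartheta$. ∎

**Theorem 4.2.** *Consider Problem I or II, and let $0<\varepsilon\le1/e$. There is $n\le C\log(1/\varepsilon)$ such that every iterate, and the operators $M$ and $B$ of the V-cycle, have approximations of CP rank at most*
$$\binom{n+d}{d}\le\min\{(n+1)^d,(d+1)^n\}$$
*with error at most $\varepsilon$ for all $p$. The same number bounds their hierarchical Tucker ranks for every dimension tree.*

*Proof.* Apply Lemma 4.1. Each $\zeta_\nu$ depends only on $p^{(\nu)}$, so each term of $T_nF$ is an elementary tensor. Every matricization rank is bounded by the CP rank. ∎

The corrections on all levels are differences of two iterates, so they obey the same estimate. The approximations can be computed without forming the exact iterates.

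**Definition 4.3 (Truncated V-cycle).** Replace the stiffness matrices, the weights $\varphi(D_i)$ and the inverse of the coarsest matrix by their Taylor polynomials in $\zeta$ of total degree $n$. Run the V-cycle, and discard all terms of degree greater than $n$ after each product.

**Corollary 4.4.** *For Problem I or II, all truncated vectors have CP rank at most $\binom{n+d}{d}$. The result $\tilde u^k$ of $k$ truncated cycles satisfies*
$$\sup_p\|\tilde u^k(p)-u(p)\|\le C(\rho^k+\vartheta^n).$$

*Proof.* All factors are holomorphic near $\zeta=0$, and $T_n(FG)=T_n(T_nF\cdot T_nG)$. By induction over the operations, $\tilde u^k=T_nu^k$. Now apply Lemma 4.1. ∎

The truncation errors therefore accumulate neither over the levels nor over the cycles.

**Remark 4.5.** We have not optimized $\vartheta$, but Theorem 3.7 gives an explicit rate. Let $\sigma=\bar\sigma+\sum y_\nu\psi_\nu$ be scalar, with $|y_\nu|\le1$, with $\bar\sigma$ bounded above and away from zero, and with $\sum|\psi_\nu|\le\vartheta_0\bar\sigma$ for some $\vartheta_0<1$. For any $\vartheta\in(\vartheta_0,1)$, the coefficient is uniformly coercive on the polydisc of radius $1/\vartheta$. With sufficiently damped Richardson smoothing, Corollary 4.4 then holds with $\zeta=\vartheta y$. This rate is arbitrarily close to the rate $\vartheta_0^n$ of the Taylor expansion of the solution [1].

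### 4.2 Spatial rank

If the parameters act locally, the exponent $d$ disappears from the rank of the spatial mode. We use that smoothing steps have finite range, as is done for numerical homogenization in [17]. Let $N_0$ be the number of vertices of $\mathcal T_0$, including those on the boundary.

**Theorem 4.6.** *Consider Problem I and assume that on each vertex patch of $\mathcal T_0$ at most $q$ of the functions $\psi_1,\dots,\psi_d$ do not vanish identically. Alternatively, consider Problem II and put $q=1$. For every iterate $v$ and every $0<\varepsilon\le1/e$, there is a space $W\subset V_L$, independent of $p$, with*
$$\sup_p\operatorname{dist}(v(p),W)\le\varepsilon,\qquad\dim W\le C_qN_0\log^{m+q+1}(1/\varepsilon).$$

*Proof.* Put $K=\log(1/\varepsilon)$. Choose $k_0\le CK$ such that all iterates after $k_0$ cycles are within $\varepsilon/2$ of $u^{k_0}$. It suffices to approximate an iterate $v$ from the first $k_0$ cycles with error $\varepsilon/2$.

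We measure distances along paths in $\overline\Omega$. At every point, some unscaled coarse hat function, possibly of a boundary vertex, is at least $1/(m+1)$. Its gradient is at most $C/h_0$. So every ball of radius $ch_0$ lies in a vertex patch and sees at most $q$ parameters.

In a smoothing step on level $\ell$, the correction at a point depends only on $u$, $f$ and $\sigma$ within distance $Ch_\ell$. All steps on levels above $\ell_0$ in $k_0$ cycles therefore have total range at most $Ck_0h_{\ell_0}$. Choose $\ell_0$ with $2^{\ell_0}\le CK$ such that this range, plus the diameter of a vertex patch of $\mathcal T_{\ell_0}$, is less than $ch_0$. Call these steps *local*. If $L\le\ell_0$, take $W=V_L$.

Otherwise, the nonlocal steps of cycle $j$ are consecutive. Those performed before $v$ is reached add some $y_j(p)\in V_{\ell_0}$. This vector is a difference of two iterates, so $\|y_j\|\le C$. By linearity,
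$$v=w+\sum_{j\le k_0}G_jy_j .$$
Here $w$ is the result of the run with all nonlocal steps omitted, and $G_j$ is the product of the error operators of the local steps that follow the addition of $y_j$.

Both $w$ and $G_j$ are composed of at most $k_0$ sweeps. They are therefore holomorphic on $\mathcal O_\delta$ and bounded by $C^{k_0}$. By Lemma 4.1, there is $n\le CK$ such that
$$\Big\|v-T_nw-\sum_j(T_nG_j)y_j\Big\|\le Ck_0C^{k_0}\vartheta^n\le\varepsilon/2\qquad\text{for all }p .$$

For a hat function $\phi$ of level $\ell_0$, the function $G_j\phi$ depends on at most $q$ parameters. Hence $(T_nG_j)\phi$ has at most $\binom{n+q}{q}$ nonzero Taylor coefficients. Each nodal value of $w$ depends only on the parameters of one coarse patch. Hence $T_nw$ has at most $N_0\binom{n+q}{q}$ nonzero coefficients. Let $W$ be the span of all these coefficients. Since $\dim V_{\ell_0}\le CN_0K^m$,
$$\dim W\le(N_0+k_0\dim V_{\ell_0})\binom{n+q}{q}\le C_qN_0K^{m+q+1}.\qquad∎$$

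For planar inclusions with $N_0=\mathcal O(d)$, every iterate thus has spatial rank $\mathcal O(d\log^4(1/\varepsilon))$ on the whole range $[0,\infty)^d$. For each single parameter mode, Theorem 4.2 gives approximations of rank $n+1=\mathcal O(\log(1/\varepsilon))$.

## 5 A counterexample

The polynomial approximation bounds for the solution hold for every affine family that is uniformly spectrally equivalent to a fixed operator. We show that this is not true for multilevel cycles. The unboundedness of triangular truncation was used in a similar way for the SOR method in [21].

Take the nested spaces $V_\ell=\mathbb R^{\ell+1}$ and $A(p)=\mathrm{Id}+pT$ for $p\in[0,1]$. Here $T$ is symmetric with zero diagonal and $\|T\|_2\le1/2$. Consider the cycle that solves on level $0$ and then relaxes the new unknown of each level. Its approximate inverse is
$$B(p)=(\mathrm{Id}+pT_<)^{-1},$$
where $T_<$ is the strictly lower triangular part of $T$. The levels are orthogonal at $p=0$, and a Neumann series approximates $A(p)^{-1}$ with rank $\mathcal O(\log(1/\varepsilon))$.

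**Theorem 5.1.** *For every $r$ there are $L$ and $T$ as above such that no $r$-dimensional space of real matrices approximates all $B(p)$, $p\in[0,1]$, with error at most $1/4$ in the spectral norm.*

*Proof.* The matrices $H=(1/(i-j))_{i\ne j}$ with zero diagonal satisfy $\|H\|_2\le\pi$. Testing with a constant vector shows that $\|H_<\|_2\to\infty$ as their size grows. The Kronecker product of $H$ with $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ is symmetric and has the same two properties.

By scaling we obtain admissible matrices $T^{(i)}$ with $\|T^{(i)}_<\|_2=100^i$. Let $T$ be block diagonal with blocks $T^{(1)},\dots,T^{(n)}$, and put $p_i=10\cdot100^{-i}$. The symmetric part of $B(p)^{-1}$ is at least $3/4$, so $\|B(p)\|_2\le4/3$.

Let $i<j$ and consider block $i$. There $B(p_j)$ is within $1/9$ of the identity. On the same block, $\|B(p_i)^{-1}\|_2\ge9$, so $B(p_i)$ has a singular value at most $1/9$. Hence $\|B(p_i)-B(p_j)\|_2\ge7/9$.

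An approximating space would contain $n$ matrices of norm at most $19/12$ with mutual distances at least $5/18$. Comparing volumes gives $n\le13^r$. Choose $n$ larger. ∎

The results of Sections 3 and 4 thus use more than spectral equivalence. They use that the parameters act by pointwise multiplication on gradients, which is what permits the $L^1$ estimate (3).

Several questions remain open. Corollary 4.4 concerns polynomial truncation, and we have not bounded the ranks produced by adaptive truncation with the hierarchical singular value decomposition. We also do not treat W-cycles, or touching inclusions with an unbounded parameter range.

In summary, for both model problems the V-cycle and all its iterates have low-rank approximations whose ranks are independent of the number of levels and of the number of cycles. No low-rank assumption on the solution is needed. For the disjoint inclusions of Problem II, no bound on the parameter range is needed either.
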